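# Glass Scores, Opaque Weights: The Limits of Exact Attribution in Characteristic-Based Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AlphaGlass model sorts stocks on a signal that decomposes exactly into main effects and pairwise interactions. We determine how much of this decomposition can carry over to the portfolio weights. We study equal-weight long-short sorts that hold a fraction $q$ of a large cross-section in each leg, and we measure the share of the squared weights explained by the best such decomposition. With independent characteristics, the worst-case share is of order $q$, uniformly over the number of characteristics and the shape functions. For signals without interactions, we obtain exact asymptotics as $q\to0$. The worst-case share is then $2.317\ldots q\ln(1/q)$ for main effects, and $2q\log_2(1/q)$ when the explanation may also use every pair. If the characteristics are only pairwise independent, the share can be arbitrarily close to zero, even for deciles.

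JEL Classification: G11, C14, C45

Keywords: Portfolio sorts, interpretability, additive models, threshold functions

## 1 Introduction

An investor who uses an interpretable model wants to know why she holds what she holds. Bell, Kakhbod, Lettau, and Nazemi (2026) address this question with AlphaGlass, which ranks stocks on a sum of main effects and pairwise interactions in the style of Lou et al. (2013). They describe the model as decomposing both scores and allocations exactly. For scores this holds by construction, and their analysis of allocations decomposes the scores of the stocks in each leg. The investor, however, holds weights, and sorting creates interactions of all orders.

We ask how far the decomposition can be extended to the weights themselves. We allow the best possible explanation built from functions of one or two characteristics. The *attributable share* is the fraction of the squared weights that this explanation captures.

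We obtain three results, all for independent characteristics and a fraction $q$ of stocks in each leg. First, over the full class of signals with pairwise interactions, the worst-case share is of order $q$. The lower bound requires no smoothness, sparsity, or moment condition and does not deteriorate with the number of characteristics. An example with three characteristics matches its order.

Second, excluding interactions from the signal raises the guarantee by a logarithmic factor. For explanations by main effects, we find the sharp constant as $q\to0$. It is attained by a sort that treats its two legs asymmetrically.

Third, we find the sharp constant when the signal is additive but the explanation may use every pair of characteristics. These additional terms raise the guarantee by only about one quarter. We also show that pairwise independence is not enough for any guarantee.

The closest earlier work concerns threshold functions of independent fair bits. Gotsman and Linial (1994) bound from below the low-degree weight of a polynomial threshold function. The standard proof uses hypercontractivity, which fails for general functions of continuous characteristics. Keller and Klein (2019), extending Matulef et al. (2010), show that a halfspace of probability $q\le1/2$ has first-degree weight of order $q^2\ln(1/q)$. Fang and Wang (2026) study the constant in the Gotsman-Linial bound for halfspaces. Blais et al. (2010) allow arbitrary product distributions, but their concentration bounds do not control the weight at the signal's own order. Relative to this literature, we treat order-two signals on arbitrary product spaces and determine sharp constants for the difference of two tails. In finance, Wang et al. (2026) expand Boolean trading rules into first-order and interaction portfolios.

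Our proofs draw on the truncation method of Hoffmann-Jørgensen (1974), moment bounds for U-statistics (Giné et al., 2000), the tilting argument behind conditional limit theorems (Csiszár, 1984), and Gauss quadrature.

Section 2 defines the attributable share, and Section 3 states the theorems. Section 4 constructs the examples, which prove the upper bounds. Section 5 concludes. The lower bounds are proved in the Appendix.

## 2 Methodology

### 2.1 Signals and portfolio weights

We represent a large cross-section by the distribution $\mu$ of a characteristic vector $x=(x_1,\dots,x_p)$.

- **Assumption A1 (Independence).** The coordinates $x_1,\dots,x_p$ are independent.

Our examples use uniform coordinates, as produced by rank normalization. Our lower bounds allow arbitrary probability spaces, so each $x_i$ may also be a group of dependent characteristics.

An *order-two signal* is a real-valued measurable function

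$$s(x)=\sum_i f_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j).$$

It is *additive*, or of order one, if all $f_{ij}$ vanish. Fix $q\in(0,1/2]$. We consider signals that admit cutoffs $t_-\le t_+$ with $\Pr(s>t_+)=\Pr(s<t_-)=q$, as every signal without ties does. Up to scale, the long-short weights are

$$w=1\{s>t_+\}-1\{s<t_-\}.$$

This is the hard sort on which Bell et al. (2026) evaluate performance, with $q=0.1$.

### 2.2 The attributable share

Let $\mathcal V_d$ be the closed span in $L^2(\mu)$ of functions of at most $d$ coordinates, and let $P_d$ be the orthogonal projection onto it. The attributable share is

$$R_d^2=1-\min_{g\in\mathcal V_d}\frac{\mathrm E(w-g)^2}{\mathrm Ew^2}=\frac{\|P_dw\|^2}{2q}.$$

An exact decomposition of the weights means $R_d^2=1$. Under A1, every $g\in L^2$ has the orthogonal decomposition $g=\sum_Sg_S$ of Hoeffding (1948). Here $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Thus $\|P_dg\|^2=\sum_{|S|\le d}\|g_S\|^2$.

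The share also measures the cost of exact attribution. Suppose $n$ stocks have i.i.d. characteristics and returns $w(x_l)/\sqrt n+e_l$, with independent standard normal errors. As $n\to\infty$, a portfolio with weights $g(x_l)$ has Sharpe ratio $\mathrm E[gw]/\|g\|$. The sort is efficient in this economy. The best exactly decomposable portfolio, a flexible version of the policies of Brandt et al. (2009), retains the fraction $R_d$ of its Sharpe ratio.

## 3 Theoretical properties

Let $\rho(q)$ be the infimum of $R_2^2$ over all $p$, all distributions satisfying A1, and all order-two signals. Let $\rho_d^{\rm add}(q)$ be the corresponding infimum of $R_d^2$ over additive signals.

**Theorem 1 (Signals with interactions)**
*Under A1, there is an absolute constant $c>0$ such that*

$$cq\le\rho(q)\le36q\qquad\text{for all }q\in(0,1/2].$$

*As $q\to0$,*

$$(2-o(1))\,q\le\rho(q)\le(88/9+o(1))\,q.$$

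*The upper bounds hold already for $p=3$.*

At a fixed quantile, no choice of shape functions makes the portfolio completely opaque. However, no attribution method can improve the order of this guarantee.

For the next result, define

$$\Psi(\pi)=\frac{\frac1{\pi(1-\pi)}+\ln(1-\pi)}{\ln(1/\pi)},\qquad a_*=\min_{0<\pi<1}\Psi(\pi).$$

Since $\ln y\le y/e$, the numerator is at least $1/\pi+(1-1/e)/(1-\pi)>3$. Hence $\Psi>4$ on $[1/2,1)$. Also $\Psi(0+)=\infty$ and $\Psi(1/4)<3.65$. The minimum is therefore below 4 and is attained at some $\pi_*<1/2$. Numerically, $\pi_*\approx0.266$ and $a_*\approx3.634$.

**Theorem 2 (Additive signals explained by main effects)**
*Under A1, as $q\to0$,*

$$\rho_1^{\rm add}(q)=\Big(\frac{1+a_*}{2}+o(1)\Big)\,q\ln(1/q).$$

*Moreover, $\rho_1^{\rm add}(q)\ge cq\ln(1/q)$ for all $q\in(0,1/2]$, with an absolute $c>0$.*

The constant $(1+a_*)/2\approx2.317$ cannot be found by studying each leg separately. Both legs are tails of the same signal, and this restricts how the two can be hidden at once.

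**Theorem 3 (Additive signals explained by all pairs)**
*Under A1, as $q\to0$,*

$$\rho_2^{\rm add}(q)=(2+o(1))\,q\log_2(1/q).$$

The constant rises from $2.317$ to $2/\ln2\approx2.885$. To hide from the pairwise terms, the two legs must tilt the characteristics in almost exactly opposite ways. Under that restriction, median splits are the least visible.

## 4 Examples and economic insights

Write $L=\ln(1/q)$ and $\Delta_d=\|P_dw\|^2/q^2$, so that $R_d^2=q\Delta_d/2$. Shape functions with jumps are used for convenience. Sufficiently wide ReLU networks, with a small linear term to break ties, approximate each signal below in probability and hence its weights in $L^2$.

### 4.1 Interactions: the upper bounds in Theorem 1

Rescale three independent ranks to $[-1,1]$. Let $U=\sum_i\max(x_i,0)$ and $V=\sum_i\max(-x_i,0)$. The signal

$$s=2\sum_{i=1}^3\operatorname{sign}(x_i)+(V-\tfrac32)^2-(U-\tfrac32)^2$$

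is odd and has order two. It is at least 6 when all coordinates are positive, and at most $17/4$ otherwise. For $q<1/8$, the long leg is therefore a slab

$$\{x_1,x_2,x_3>0,\ |x_1+x_2+x_3-\tfrac32|<\delta\},$$

and the short leg is its negative.

A sum of three uniforms is symmetric and unimodal, so $q\ge\frac18\cdot\frac{2\delta}3$. Also $|\mathrm E[w\mid x_i,x_j]|\le\delta$, which gives $\|\mathrm E[w\mid x_i,x_j]\|^2\le2q\delta$. Summing over the three pairs yields $R_2^2\le3\delta\le36q$. For $q\ge1/8$ the bound is trivial.

As $\delta\to0$, direct integration gives

$$q\sim\tfrac3{16}\delta,\qquad \|\mathrm E[w\mid x_i]\|^2\sim\tfrac7{48}\delta^2,\qquad \|\mathrm E[w\mid x_i,x_j]\|^2\sim\tfrac{18}{48}\delta^2.$$

Hence $\|P_2w\|^2\sim3\cdot\frac{11}{48}\delta^2$ and $R_2^2\sim88q/9$.

### 4.2 Asymmetric legs: the upper bound in Theorem 2

Let $k=\lfloor L/\ln(1/\pi_*)\rfloor$ and $\pi=q^{1/k}\le\pi_*$. Choose $\theta$ with $(1-\pi)^k(1-\theta)^N=q$, and set

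$$s=\sum_{i\le k}1\{x_i>1-\pi\}+\frac1{2N}\sum_{j\le N}1\{x_{k+j}>1-\theta\}.$$

The long leg consists of stocks that pass all of the first $k$ screens. The short leg consists of stocks that pass none of the $k+N$ screens. Each has probability $q$, and

$$\Delta_1=\frac k{\pi(1-\pi)}+\frac{N\theta}{1-\theta}\ \xrightarrow[N\to\infty]{}\ L\,(1+\Psi(\pi)).$$

Since $\pi\to\pi_*$ as $q\to0$, the upper bound follows.

### 4.3 Median splits: the upper bound in Theorem 3

Let $\epsilon_i=\operatorname{sign}(x_i-1/2)$, $k=\lfloor\log_2(1/q)\rfloor$, and $\theta=2^kq\in(1/2,1]$. Set

$$s=2\sum_{i\le k}\epsilon_i+Z,\qquad Z=\sum_{j\le N}2^{-j}\epsilon_{k+j}+2^{-N}(2x_{k+N+1}-1).$$

The variable $Z$ is uniform on $[-1,1]$. The long leg is $\{\epsilon_1=\dots=\epsilon_k=1,\ Z>1-2\theta\}$, and the short leg is its mirror image.

The first $k$ main effects contribute $4k$ to $\Delta_2$. The other main effects contribute at most $\|\mathrm E[w\mid Z]\|^2/q^2\le2/\theta\le4$. As $N\to\infty$, $w$ is within $o(1)$ in $L^2$ of an odd function of fair signs, which has no second-order components. Therefore $\rho_2^{\rm add}(q)\le2q(\log_2(1/q)+1)$.

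### 4.4 Deciles

The loss is already substantial at $q=0.1$. The construction in Section 4.2 with $k=2$ and $N=89$ uses 91 characteristics, as Bell et al. do. It gives $R_1^2\approx0.54$.

Pairwise terms do not eliminate the loss. Sort on $\sum_{i\le p}\epsilon_i$, and break ties with one further characteristic. As $p\to\infty$, the second-order components vanish as above. The central limit theorem then gives $R_2^2\to2\varphi(z)^2/q\approx0.616$, where $\varphi$ is the normal density and $z$ its 90th percentile. In the economy of Section 2.2, exact attribution then costs about 21% of the Sharpe ratio.

### 4.5 Dependence

**Proposition 1 (No guarantee under pairwise independence)**
*For every $q\in(0,1/2]$ and $\varepsilon\in(0,1)$, there are three pairwise independent uniform characteristics and an order-two signal with $R_2^2\le2\varepsilon/q$.*

*Proof.* Let $x_1,x_2,\xi$ be independent uniforms, and let $\{\cdot\}$ denote the fractional part. Set $x_3=\{x_1+x_2+\varepsilon\xi\}$ and $s=x_3-\{x_1+x_2\}$. Every pair of characteristics is uniform on the square and independent of $\xi$. The sort $w^*$ on $\xi$ is therefore orthogonal to $\mathcal V_2$.

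Since $s=\varepsilon\xi$ except with probability $\varepsilon/2$, each leg of $w$ differs from the corresponding leg of $w^*$ on a set of probability at most $\varepsilon$. Thus $\|P_2w\|\le\|w-w^*\|\le2\sqrt\varepsilon$. □

## 5 Conclusion

An exact decomposition of a signal gives only a partial decomposition of the portfolio sorted on it. Under independence, the guaranteed share is of order $q$ with interactions and of order $q\ln(1/q)$ without them. Under dependence, there may be no guarantee. The share can be estimated by regressing weights on functions of characteristics, and it is a natural statistic to report alongside shape functions.

Two limitations remain. We locate the asymptotic constant in Theorem 1 only between $2$ and $88/9$. And while our lower bounds are positive at deciles, they do not give a useful numerical floor there.

## References

Bell, Sebastian, Ali Kakhbod, Martin Lettau, and Abdolreza Nazemi (2026) "AlphaGlass: Interpretable characteristic-based portfolio choice," Working paper.

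Blais, Eric, Ryan O'Donnell, and Karl Wimmer (2010) "Polynomial regression under arbitrary product distributions," *Machine Learning*, 80, 273–294.

Boucheron, Stéphane, Gábor Lugosi, and Pascal Massart (2013) *Concentration Inequalities*, Oxford University Press.

Brandt, Michael W., Pedro Santa-Clara, and Rossen Valkanov (2009) "Parametric portfolio policies: Exploiting characteristics in the cross-section of equity returns," *The Review of Financial Studies*, 22 (9), 3411–3447.

Csiszár, Imre (1984) "Sanov property, generalized I-projection and a conditional limit theorem," *The Annals of Probability*, 12 (3), 768–793.

Fang, Xuan and Tianyu Wang (2026) "A two-regime Khintchine inequality and an improved bound on the degree-1 Fourier weight for linear threshold functions," *arXiv:2608.27908*.

Giné, Evarist, Rafał Latała, and Joel Zinn (2000) "Exponential and moment inequalities for U-statistics," in *High Dimensional Probability II*, 13–38.

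Gotsman, Craig and Nathan Linial (1994) "Spectral properties of threshold functions," *Combinatorica*, 14 (1), 35–50.

Hoeffding, Wassily (1948) "A class of statistics with asymptotically normal distribution," *The Annals of Mathematical Statistics*, 19 (3), 293–325.

Hoffmann-Jørgensen, Jørgen (1974) "Sums of independent Banach space valued random variables," *Studia Mathematica*, 52, 159–186.

Keller, Nathan and Ohad Klein (2019) "Biased halfspaces, noise sensitivity, and local Chernoff inequalities," *Discrete Analysis*, arXiv:1710.07429.

Lou, Yin, Rich Caruana, Johannes Gehrke, and Giles Hooker (2013) "Accurate intelligible models with pairwise interactions," in *Proceedings of KDD*, 623–631.

Matulef, Kevin, Ryan O'Donnell, Ronitt Rubinfeld, and Rocco Servedio (2010) "Testing halfspaces," *SIAM Journal on Computing*, 39 (5), 2004–2047.

Wang, Ziyao, Svetlozar T. Rachev, and Frank J. Fabozzi (2026) "The logic of factor portfolios: Boolean rules, interactions, and trading costs," *arXiv:2611.09834*.

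## Appendix

## A Theoretical results

Assumption A1 holds throughout. The letters $C,c$ and all $O(\cdot)$ terms involve only absolute constants. Conditioning on a coordinate value means integrating over the other coordinates.

### A.1 Proof of Theorem 1

For $g\in L^2$, define

$$I_i^g(a)=g_i(a)^2+\sum_{j\ne i}\mathrm Eg_{ij}(a,x_j)^2.$$

Then $\sum_i\mathrm EI_i^g(x_i)\le2\|P_2g\|^2$.

**Lemma 1.** *There is $\kappa_0>0$ with the following property. If $\phi\in\mathcal V_2$ satisfies $|\phi_S|\le K$ for all nonempty $S$, $I_i^\phi\le K^2$ for all $i$, and $\Pr(|\phi|>K)\le\kappa_0$, then $\|\phi\|_4\le CK$.*

*Proof.* Let $\sigma^2=\operatorname{Var}\phi$. The first-order part has fourth moment at most $3\sigma^4+K^2\sigma^2$.

Expand the fourth power of the second-order part, viewing pairs as edges. A term has mean zero unless every vertex in it occurs at least twice. The remaining patterns are two doubled edges (possibly equal), a triangle with one doubled edge, and a four-cycle. For the last two, use

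$$2|\phi_{ij}^2\phi_{jk}\phi_{ki}|\le\phi_{ij}^2(\phi_{jk}^2+\phi_{ki}^2),\qquad 2|\phi_{ij}\phi_{jk}\phi_{kl}\phi_{li}|\le\phi_{ij}^2\phi_{kl}^2+\phi_{jk}^2\phi_{li}^2.$$

The total is at most $C\sum_{e,f}\mathrm E\phi_e^2\phi_f^2$. Disjoint, adjacent, and equal edges contribute at most $\sigma^4$, $2K^2\sigma^2$, and $K^2\sigma^2$ to this sum. Hence $\|\phi-\mathrm E\phi\|_4^2\le C(\sigma^2+K^2)$.

For an independent copy $\phi'$, Cauchy-Schwarz now gives

$$2\sigma^2=\mathrm E(\phi-\phi')^2\le4K^2+C\sqrt{\kappa_0}\,(\sigma^2+K^2).$$

For small $\kappa_0$ this forces $\sigma\le CK$. A median of $\phi$ lies in $[-K,K]$, so $|\mathrm E\phi|\le K+\sigma$. □

The next lemma is the main step. It shows that heavy tails of the signal can be removed unless they are visible in the weights.

**Lemma 2.** *For $d\in\{1,2\}$ there is $\kappa_d\in(0,1/8]$ with the following property. Let $s$ have order $d$ and $\Pr(|s|>1)\le\kappa_d$. Let $|\omega|\le1$, with $\omega=\operatorname{sign}s$ on $\{|s|>1\}$. Then some $\phi\in\mathcal V_d$ satisfies*

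$$\|\phi\|_4\le C,\qquad\Pr(\phi\ne s)\le C\|P_d\omega\|^2.$$

**Lemma 3.** *Let $s$ have order $d\in\{1,2\}$, and let $0<\theta\le\kappa_d$ and $m>0$. Suppose that $\Pr(|s|\ge m)\ge\theta$, that $|\omega|\le1$, that $\omega=\operatorname{sign}s$ on $\{|s|\ge m\}$, and that $\omega s\ge-\theta m/2$ everywhere. Then $\|P_d\omega\|\ge c_0\theta$ for an absolute $c_0>0$.*

We prove Lemma 2 for $d=1$, deduce Lemma 3 from Lemma 2 with the same $d$, and then prove Lemma 2 for $d=2$. Write $\gamma=\|P_d\omega\|\le1$. In Lemma 2 we may assume that $\gamma$ is below any fixed absolute constant, since otherwise $\phi=0$ works.

*Proof of Lemma 2 for $d=1$.* Let $\kappa_1=\min(1/8,\kappa_0/2)$. By Fubini's theorem, each $x_i$ has a value $a_i^\circ$ with $\Pr(|s|>1\mid x_i=a_i^\circ)\le\kappa_1$. Set $Y_i=f_i(x_i)-f_i(a_i^\circ)$.

Given $x_i$, we have $|s-Y_i|\le1$ with probability at least $1-\kappa_1$. If $|Y_i|>2$, it follows that $|\mathrm E[\omega\mid x_i]|\ge3/4$. Since $|\mathrm E\omega|\le\gamma$, this gives $|\omega_i|\ge1/2$. Hence $\sum_i\Pr(|Y_i|>2)\le4\gamma^2$.

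Put $\phi=s-\sum_iY_i1\{|Y_i|>2\}$, and apply Lemma 1 with $K=4$. □

*Proof of Lemma 3.* Increase $m$ to $\sup\{y:\Pr(|s|\ge y)\ge\theta\}$. The hypotheses persist, and now $\Pr(|s|>m)\le\theta$. Rescale so that $m=1$, and take $\phi$ from Lemma 2. Splitting according to whether $\phi=s$ gives

$$C\gamma\ge\mathrm E[\omega\phi]\ge\theta-\Pr(\phi\ne s)-\frac\theta2-\|\phi\|_2\Pr(\phi\ne s)^{1/2}\ge\frac\theta2-C\gamma.\qquad\square$$

*Proof of Lemma 2 for $d=2$.* Fix $\theta=\min(\kappa_1,\kappa_0/10,1/100)$ and $M=1+4/\theta$. Let $c_0$ be the constant of Lemma 3 for $d=1$. Choose $\kappa_2\le\min(\theta,(c_0\theta/4)^2)$.

*Step 1: Heavy values are rare.* Call a value $a$ of $x_i$ *heavy* if

$$\Pr(|s|>M\mid x_i=a)>2\theta\qquad\text{or}\qquad|\omega_i(a)|>1/4,$$

and *light* otherwise. We claim that $I_i^\omega(a)\ge c$ for heavy $a$. This is immediate under the second condition.

Under the first, choose $a^\circ$ with $\Pr(|s|>1\mid x_i=a^\circ)\le\kappa_2$. The difference $\ell=s(a,\cdot)-s(a^\circ,\cdot)$ is additive in the other coordinates, and $\Pr(|\ell|\ge4/\theta)\ge\theta$. Outside a set of probability $\kappa_2$, we have $\omega(a,\cdot)=\operatorname{sign}\ell$ whenever $|\ell|>2$. Modify $\omega(a,\cdot)$ on that set and apply Lemma 3 with $d=1$ and $m=4/\theta$. This gives

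$$\|P_1\omega(a,\cdot)\|\ge c_0\theta-2\sqrt{\kappa_2}\ge c_0\theta/2.$$

On the other hand,

$$P_1\omega(a,\cdot)=\Big[\mathrm E\omega+\sum_{j\ne i}\omega_j\Big]+\Big[\omega_i(a)+\sum_{j\ne i}\omega_{ij}(a,\cdot)\Big].$$

The first bracket has norm at most $\gamma$, and the second has squared norm $I_i^\omega(a)$. The claim follows for small $\gamma$. Consequently, $\sum_i\Pr(x_i\text{ heavy})\le C\gamma^2$.

*Step 2: Heavy pairs are rare.* Let $a,b$ be light values of $x_i,x_j$, and let $y$ collect the other coordinates. The mixed difference

$$s(a,b,y)-s(a,b',y)-s(a',b,y)+s(a',b',y)\tag{A.1}$$

equals the mixed difference of $f_{ij}$, so it does not depend on $y$.

For random $(a',b',y)$, the last three terms are all bounded by $M$ except with probability $5\theta$. Fix $(a',b')$ for which this holds over $y$. Then $s(a,b,\cdot)$ lies within $3M$ of a constant with probability at least $1-5\theta$. Its lower median $F_{ij}(a,b)$ therefore satisfies

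$$\Pr(|s-F_{ij}(a,b)|\le6M\mid x_i=a,x_j=b)\ge1-5\theta.\tag{A.2}$$

Call a pair of light values *heavy* if $|F_{ij}(a,b)|>7M$. For such a pair, $|\mathrm E[\omega\mid a,b]|\ge1-10\theta$. Hence $|\omega_{ij}(a,b)|\ge1-10\theta-1/2-\gamma\ge1/4$. It follows that

$$\sum_{i<j}\Pr((x_i,x_j)\text{ is a heavy pair})\le16\gamma^2.$$

*Step 3: Bounded interactions.* Take light values $a,a',b,b'$. Since $20\theta<1$, some $y$ satisfies all four events in (A.2). By (A.1), the mixed differences of $f_{ij}-F_{ij}$ on light values are bounded by $24M$.

Fix light $a',b'$ and move the resulting one-variable terms into the main effects. We may then assume that $|f_{ij}-F_{ij}|\le24M$ on light values. In particular, $|f_{ij}|\le31M$ on pairs of light values that are not heavy pairs.

*Step 4: Truncation.* Call a value $a$ of $x_i$ *good* if it is light and

$$\sum_{j\neq i}\Pr((a,x_j)\text{ is a heavy pair})\le\theta.$$

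By Steps 1 and 2 and Markov's inequality, $\sum_i\Pr(x_i\text{ not good})\le C\gamma^2\le\theta$. Let $\mu'$ be $\mu$ conditioned on all values being good. This is again a product measure. On good values, define $\tilde s$ by setting $f_{ij}$ to zero on heavy pairs. For good $a$,

$$\mu'(|\tilde s|>M\mid x_i=a)\le\frac{2\theta+\theta+16\gamma^2}{1-\theta}\le5\theta.$$

For good $a,a'$, the function $\tilde s(a,\cdot)-\tilde s(a',\cdot)$ is a constant plus an additive function with summands bounded by $62M$. It is bounded by $2M$ except with $\mu'$-probability $10\theta\le\kappa_0$. By Lemma 1, its $L^2(\mu')$ norm is at most $CM$.

Thus $\tilde s\in L^2(\mu')$, and averaging over $a'$ gives $I_i^{\tilde s}(a)\le CM^2$ under $\mu'$. The second-order components of $\tilde s$ are bounded by $124M$.

Extend each nonconstant Hoeffding component of $\tilde s$ by zero to values that are not good. Let $\phi$ be their sum plus $\mathrm E_{\mu'}\tilde s$. The extended components still have mean zero in each argument. They are therefore the components of $\phi$ under $\mu$, and they obey the same bounds.

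We have $\phi=s$ whenever all values are good and no pair is heavy. Hence $\Pr(\phi\ne s)\le C\gamma^2$ and $\Pr(|\phi|>1)\le\kappa_0$. Lemma 1 gives $\|\phi\|_4\le CM$. □

*Lower bounds in Theorem 1.* Shift $s$ so that $t_\pm=\pm t$. Then $ws\ge0$ and $\Pr(|s|>t)=2q$. Choose $m>t$ with $\Pr(|s|\ge m)\ge2q-q^2$. Lemma 3 with $\theta=\kappa_dq$ shows that every signal of order $d\in\{1,2\}$ satisfies

$$\|P_dw\|\ge cq,\qquad\text{and hence}\qquad R_d^2\ge cq.\tag{A.3}$$

Now let $2q\le\kappa_2$. We may assume that $\|P_2w\|\le2q$, since otherwise $R_2^2\ge2q$. Apply Lemma 2 to $s/m$ and $w$. Then $\Pr(\phi\ne s/m)=O(q^2)$ and $\Pr(|\phi|>1)=O(q)$. Hölder's inequality gives

$$\mathrm E\phi^2\le1+O(\sqrt q),\qquad\mathrm E[w\phi]\ge2q-O(q^{3/2}).$$

Thus $\|P_2w\|\ge2q(1-O(\sqrt q))$, and $R_2^2\ge2q(1-O(\sqrt q))$. □

### A.2 Proof of Theorem 2

Let $s=\sum_iX_i$ with $X_i=f_i(x_i)$, and let $L$ be large. Write

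$$h(u)=u\ln u-u+1,\quad D(u)=\mathrm Eh(u),\quad H=L^5,\quad M=L^{1/6},\quad\delta=\sqrt{6L\ln L}.$$

For families of one-coordinate functions, write $\langle f,g\rangle=\sum_i\mathrm Ef_ig_i$, with norm $\|\cdot\|$.

Let $\nu^\pm$ be $\mu$ conditioned on the long or short leg, and let $n_i^\pm$ be the density of its $i$th marginal. Then $\Delta_1=\|n^+-n^-\|^2$. The density $n_i^+$ is nondecreasing in $X_i$, and $n_i^-$ is nonincreasing. By Chebyshev's association inequality,

$$\langle n^+-1,n^--1\rangle\le0,\qquad\text{so}\qquad\|n^\pm-1\|^2\le\Delta_1.$$

We may assume that $\Delta_1\le6L$, since $1+a_*<6$.

**Lemma 4.** *Let $\nu=\nu^+$ and $n=n^+$, with $\|n-1\|^2\le6L$. There are $\lambda>0$ and densities $u_i=\min(e^{\lambda X_i-c_i},H)$, with product measure $\eta=\bigotimes_iu_i\mu_i$, such that:*

1. *$\sum_iD(u_i)=L-3\delta$.*
2. *$\nu=(1-\varepsilon)\nu'+\varepsilon\nu''$ for probability measures $\nu',\nu''$ and some $\varepsilon\le1/L$, with $\nu'\le e^{6\delta}\eta$.*
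3. *$\|\sqrt n-\sqrt u\|^2\le7\delta$.*
4. *$\sum_i\mathrm E[u_i;u_i>M]=O(L^{5/6})$.*
5. *$\sum_iD(n_i)\ge L-O(L^{3/4}\ln L)$.*

*Proof.* Comparing derivatives on each side of $u=1$ shows that

$$u\ln^2u\le(2+\ln H)\,h(u)\qquad(0<u\le H).\tag{A.4}$$

For each $\lambda\ge0$, choose $c_i$ so that $\mathrm Eu_i=1$. By bounded convergence and monotonicity in $c_i$, both $c_i$ and $\bar D=\sum_iD(u_i)$ are continuous in $\lambda$. Also $\bar D=0$ at $\lambda=0$.

Suppose that $\lambda>0$ and $\bar D\le L-3\delta$. Under $\eta$, the function $g=\sum_i\ln u_i$ has mean $\bar D$. By (A.4), its variance is at most $\delta^2$. Therefore

$$\mu(|g-\bar D|<2\delta)\ge\tfrac34e^{-\bar D-2\delta}>q.$$

This event contains a point with $s\le t_+$. Since $g\le\lambda s-\sum_ic_i$, we conclude that $\lambda t_+-\sum_ic_i>\bar D-2\delta$.

Let $E$ be the event that some $u_i$ equals $H$. Because $h(H)\ge H$, we have $\sum_i\mu(u_i=H)\le L^{-4}$. Cauchy-Schwarz gives

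$$\varepsilon:=\nu(E)\le L^{-4}+\sqrt{6L\cdot L^{-4}}\le1/L.$$

Outside $E$,

$$g>\bar D-2\delta+\lambda(s-t_+).\tag{A.5}$$

Now $g\le p\ln H$, while $s>t_+$ almost surely under $\nu$. Inequality (A.5) thus cannot hold with $\nu$-probability $1-1/L$ for arbitrarily large $\lambda$. Hence $\bar D$ reaches $L-3\delta$ at some $\lambda>0$, which proves part 1.

Fix this $\lambda$, and condition $\nu$ on $E^c$ and on $E$ to obtain $\nu'$ and $\nu''$. Then $\nu'\le2e^L\mu$, and $g\ge L-5\delta$ almost surely under $\nu'$. This proves part 2.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Each of these dominates the squared Hellinger distance. The marginal densities $n',n''$ of $\nu',\nu''$ therefore satisfy

$$\|\sqrt{n'}-\sqrt u\|^2\le6\delta,\qquad\|\sqrt{n''}-1\|^2\le L+\ln(1/\varepsilon),\qquad\|\sqrt u-1\|^2\le L.$$

Convexity of $n\mapsto(\sqrt n-\sqrt u)^2$ gives part 3.

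For $u>M\ge16$, separating the cases $n\le u/4$ and $n>u/4$ gives

$$u\le4(\sqrt u-\sqrt n)^2+29(n-1)^2/M.$$

Summing proves part 4.

Finally, (A.4) says that $r\mapsto\sqrt{h(r^2)}$ is $\sqrt{2+\ln H}$-Lipschitz on $[0,\sqrt H]$. Since $h(n)\ge h(n\wedge H)$, the triangle inequality yields

$$\Big(\sum_iD(n_i)\Big)^{1/2}\ge\sqrt{L-3\delta}-\sqrt{7\delta(2+\ln H)}.$$

This proves part 5. □

The next inequality couples the two legs and produces the constant.

**Lemma 5.** *Let $u,v$ be bounded positive random variables with mean one, with $u$ bounded away from zero. If $\mathrm E[uv]\,\mathrm E[1/u]\le1$, then*

$$\mathrm E(u-v)^2\ge a_*D(u)+D(v).$$

*Proof.* Let $V=\operatorname{Var}u$ and $W=\operatorname{Var}v$. Jensen's inequality gives $D(v)\le\ln(1+W)$, which settles the case $V=0$. Otherwise, put $z=1-1/\mathrm E[1/u]\in(0,1)$ and $m=V/z>V$.

We have $1-\mathrm E[uv]\ge z$, so $W\ge z^2/V=V/m^2$ by Cauchy-Schwarz. Since $W-\ln(1+W)$ is increasing,

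$$\mathrm E(u-v)^2-D(v)\ge VF(V),\qquad F(V)=1+\frac2m+\frac1{m^2}\Big(1-\int_0^1\frac{dt}{1+tV/m^2}\Big).$$

The polynomial $Q(y)=(y-1)(y-m)-V$ has roots $0<u_0<1<u_1$. Direct calculation gives $\mathrm EQ(u)=\mathrm E[Q(u)/u]=0$. Let $u^*$ be supported on these roots and have mean one. Then $u$ and $u^*$ have the same moments of orders $-1,0,1,2$.

Let $P$ be the cubic that matches $y^2\ln y$ and its derivative at $u_0$ and $u_1$. The fourth derivative of $y^2\ln y$ is negative, so $y\ln y\le P(y)/y$ for $y>0$. Taking expectations gives $D(u)\le D(u^*)$.

For a positive bounded variable $Y$ with mean one,

$$D(Y)=\int_0^\infty t\Big(\mathrm E\frac1{t+Y}-\frac1{t+1}\Big)dt.$$

Substituting $u^*$ yields

$$D(u^*)=VG(V),\qquad G(V)=\int_0^\infty\frac{t\,dt}{(t+1)\,[(t+1)(t+m)-V]}.$$

For fixed $m$, $F$ is concave and $G$ is convex on $[0,m]$. It therefore suffices to check $F\ge a_*G$ at the endpoints.

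At $V=m$, we have $mG(m)=\ln(1+m)$ and $mF(m)=(m+1)^2/m-\ln(1+1/m)$. Their ratio is $F(m)/G(m)=\Psi(1/(1+m))\ge a_*$.

At $V=0$, we have $G(0)=h(m)/(m-1)^2$, interpreted as $1/2$ at $m=1$. We use the Padé bound

$$\ln m\le\frac{(m-1)(m+5)}{4m+2}.$$

It holds because the right side minus the left vanishes at $m=1$ and has derivative $(m-1)^3/[m(2m+1)^2]$. The bound gives $G(0)\le(m+2)/(4m+2)\le F(0)/4$. Since $a_*<4$, the proof is complete. □

*Lower bounds in Theorem 2.* Apply Lemma 4 to $s$ and to $-s$. This gives densities $u_i$ that increase in $X_i$ at rate $\lambda^+$ and densities $v_i$ that decrease at rate $\lambda^-$. Replacing $s$ by $-s$ if necessary, assume that $\lambda^+\le\lambda^-$.

Set $G_i=\{u_i\le M,\ v_i\le M\}$ and $\varepsilon_i=\mathrm E[u_i+v_i;G_i^c]$. Association gives $\mathrm E[u_i;v_i>M]\le\Pr(v_i>M)$, and likewise with $u_i$ and $v_i$ exchanged. By Lemma 4(4), $\sum_i\varepsilon_i=O(L^{5/6})$. We claim that

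$$a_*D(u_i)+D(v_i)\le\mathrm E[(u_i-v_i)^2;G_i]+C\varepsilon_i\ln H.\tag{A.6}$$

Drop the index $i$. The left side is at most $5\ln H$, so we may assume that $\varepsilon\le1/8$. Note that $\Pr(G^c)\le\varepsilon$. Let $\mathrm E'$, $D'$, and $\|\cdot\|'$ refer to the measure conditioned on $G$. Write $u=\kappa u'$ and $v=\kappa'v'$ with $\mathrm E'u'=\mathrm E'v'=1$. Then $|\kappa-1|,|\kappa'-1|\le2\varepsilon$.

On $G$, the variable $X$ is bounded and neither density is capped. Both $u'v'$ and $1/u'$ are nonincreasing in $X$. Hence

$$\mathrm E'[u'v']\,\mathrm E'[1/u']\le\mathrm E'v'=1.$$

Lemma 5 gives $\|u'-v'\|'\ge y_0$, where $y_0^2=a_*D'(u')+D'(v')\le5\ln H$. By association, $\|u'\|'$ and $\|v'\|'$ are at most $1+\|u'-v'\|'$. Thus $\|u-v\|'\ge y_0-4\varepsilon(1+y_0)$, and

$$\mathrm E[(u-v)^2;G]\ge y_0^2-C\varepsilon\ln H.$$

Next, $\mathrm E'h(u)=\kappa D'(u')+h(\kappa)$, and $h(u)\le1+u\ln H$ outside $G$. The same statements hold for $v$. Hence $a_*D(u)+D(v)\le y_0^2+C\varepsilon\ln H$, which proves (A.6).

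Summing (A.6) gives

$$\|u\wedge M-v\wedge M\|^2\ge(1+a_*)L-O(L^{5/6}\ln L).$$

For nonnegative numbers, $|n\wedge M-u\wedge M|\le2\sqrt M\,|\sqrt n-\sqrt u|$. By Lemma 4(3), replacing $u,v$ by $n^+,n^-$ changes the norm by $O(\sqrt{M\delta})$. Therefore

$$\Delta_1\ge\|n^+\wedge M-n^-\wedge M\|^2\ge(1+a_*)L-O(L^{5/6}\ln L).\tag{A.7}$$

This is the asymptotic lower bound. It gives $R_1^2\ge cqL$ for $q$ below an absolute constant, and (A.3) with $d=1$ covers the remaining values of $q$. □

### A.3 Proof of Theorem 3

We must show that $\Delta_2\ge(4/\ln2-o(1))L$. Since $4/\ln2<6$, we may assume that $\Delta_1\le\Delta_2\le6L$. The results of Section A.2 then apply. Define

$$y=n^+-n^-,\qquad z=n^++n^--2,$$

so that $\|z\|\le\|y\|\le\sqrt{6L}$. Let $\bar y,\bar z$ be their truncations to $[-M,M]$. By (A.7), $\langle\bar y,y\rangle\ge\|\bar y\|^2\ge4L$.

*Step 1: Additive statistics concentrate within each leg.* Take $\phi\in\{\bar y,\bar z,\bar y+\bar z\}$, and put $\Phi=\sum_i(\phi_i-\mathrm E\phi_i)$. Its summands are bounded by $4M$, and $\mathrm E\Phi^2=O(L)$.

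We use the moment form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2). A sum $Z$ of independent centered variables bounded by $b$, with total variance $V$, satisfies $\|Z\|_r\le C(\sqrt{rV}+rb)$ for $r\ge2$. If a probability measure $\pi$ has density at most $e^k$ with respect to the underlying product measure, where $k\ge1$, then

$$\mathrm E_\pi Z^2\le e\|Z\|_{2k}^2\le C(kV+k^2b^2).\tag{A.8}$$

Consider either leg, with $\eta,\nu',\nu''$ as in Lemma 4. Part 4 of that lemma gives

$$\operatorname{Var}_\eta\Phi=O(ML+M^2L^{5/6})=O(L^{7/6}).$$

Apply (A.8) under $\eta$ with $k=6\delta$ to obtain $\operatorname{Var}_{\nu'}\Phi=O(L^{5/3}\ln L)$.

Under $\mu$, the densities of $\nu'$ and $\nu''$ are at most $2e^L$ and $e^L/\varepsilon$. Since $\varepsilon\le1/L$, (A.8) gives $\varepsilon(\mathrm E_{\nu'}\Phi^2+\mathrm E_{\nu''}\Phi^2)=O(L^{4/3})$. Consequently, $\operatorname{Var}_{\nu^\pm}\Phi=o(L^2)$.

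*Step 2: The legs are nearly mirror images.* The function $\Phi^2$ belongs to $\mathcal V_2$, and $\mathrm E\Phi^4=O(L^2)$. Hence

$$|\mathrm E_{\nu^+}\Phi^2-\mathrm E_{\nu^-}\Phi^2|=\frac{|\mathrm E[w\Phi^2]|}q\le\sqrt{\Delta_2}\,\|\Phi^2\|_2=O(L^{3/2}).$$

Also $\mathrm E_{\nu^\pm}\Phi=\langle\phi,n^\pm-1\rangle$. By Step 1,

$$\langle\phi,y\rangle\langle\phi,z\rangle=o(L^2).$$

Taking $\phi=\bar y$ shows that $\langle\bar y,z\rangle=o(L)$. Now subtract the relations for $\bar y$ and $\bar z$ from the relation for $\bar y+\bar z$. This gives

$$\langle\bar y,y\rangle\langle\bar z,z\rangle+\langle\bar z,y\rangle\langle\bar y,z\rangle=o(L^2).$$

The second product is $o(L^2)$, and $\langle\bar y,y\rangle\ge4L$. Therefore $\|\bar z\|^2\le\langle\bar z,z\rangle=o(L)$.

*Step 3: The entropy of mirror images.* For $|r|\le1$,

$$h(1+r)+h(1-r)=\sum_{k\ge1}\frac{r^{2k}}{k(2k-1)}\le2r^2\ln2.$$

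Work pointwise, with $m=(n^++n^-)/2=1+z/2$ and $r=y/(2m)$. Set $r=0$ and $y^2/m=0$ if $m=0$. Then

$$h(n^+)+h(n^-)=2h(m)+m\,[h(1+r)+h(1-r)]\le2h(m)+\frac{\ln2}2\cdot\frac{y^2}m.$$

Since $|y|\le2m$ and $z\ge-2$, we have $y^2/m\le y^2+|y\bar z|$. Moreover, $2h(m)\le\bar z^2/2$ if $|z|\le M$, and $2h(m)\le2z^2(\ln M)/M$ if $z>M$.

Sum over the coordinates, and use Step 2 and Lemma 4(5) for both legs:

$$2L-o(L)\le\sum_i\big(D(n_i^+)+D(n_i^-)\big)\le\frac{\ln2}2\,\Delta_1+o(L).$$

Thus $\Delta_2\ge\Delta_1\ge(4/\ln2-o(1))L$, and $R_2^2\ge(2-o(1))\,q\log_2(1/q)$. □
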